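\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
{\theorembodyfont{\rmfamily}
 \newtheorem{example}[theorem]{Example}
 \newtheorem{remark}[theorem]{Remark}}
\newenvironment{prooff}{\noindent{\em Proof.}}{$\blacksquare$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}^+}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bsl}{\boldsymbol{l}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Grade of Membership Analysis:\\
When the Mixing Distribution Has to Be Positive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grade of membership (GoM) analysis explains categorical measurements by a
hidden vector on which their probabilities depend linearly. Kovtun,
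Akushevich, Manton and Tolley obtain the moments of this vector from a
system of equations. The system contains no inequalities, so nothing in it
prevents a variance from being negative.

We determine how far nonnegativity of the observed probabilities supplies
the missing inequalities. For a given supporting subspace, the most negative
variance and the largest distance of a prescribed marginal from the model
both have exact order $1/\psi$, where $\psi$ is a maximal observed
information. For infinitely many measurements we find exactly which hidden
traits must be genuine random variables. All of them must be if and only if
two explicit series diverge in every direction, and this can happen when the
total Fisher information is finite. The same criterion decides when
Handelman's theorem holds with every measurement used at most once.

\smallskip\noindent
{\em {\bf Keywords:} Grade of membership analysis, moment matrix, signed
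mixture, de Finetti theorem, observed information, positive polynomial.}

\smallskip\noindent
{\em {\bf AMS subject classifications:} Primary 62H05; secondary 60G09, 44A60.}
\end{abstract}

%=======================================================================
\section{Introduction}

GoM analysis goes back to Woodbury and Clive \cite{WC74}. In the form given
to it in \cite{KAMT04}, discrete measurements $X_1,X_2,\dots$ are independent
given a hidden vector $G$, and their conditional probabilities lie in a
$K$-dimensional linear space $Q$.

The moments of $G$ are found in \cite{KAMT04} from the {\em main system of
equations}. Once $Q$ is known this system is linear, and a signed mixing
measure solves it as well as a positive one does. The only inequalities
available are those saying that response patterns have nonnegative
probabilities. We therefore ask: {\em for which $Q$ do these inequalities
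force a solution to consist of moments of a probability distribution, and
how large can the failure be with $J$ measurements?}

For identical measurements the answer is classical. Finite exchangeable laws
are signed mixtures (see \cite{Leo16}), infinite ones are positive mixtures
by de Finetti's theorem, and the error has order $1/J$ \cite{DF80}. Recent
finite de Finetti theorems treat convex bodies \cite{ZKSP26} and give the
optimal quantum rate \cite{JWX26}; they too concern identical copies. The
closest exact criteria for non-identical measurements are those for weighted
exchangeability \cite{Lau88,BCRT23}. There the measurements differ by
multiplicative weights, and a symmetry remains after the weights are removed.
A general $Q$ has no such symmetry. Junker and Ellis \cite{JE97} characterize
monotone one-dimensional models by inequalities and a limit condition imposed
on the law, whereas we impose only linear equations. Conditioning arguments
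such as \cite{RT12} need no symmetry, but they control averages over sets of
measurements. They do not control a prescribed set, for which, as we shall
see, the error need not tend to zero.

A natural guess is that the answer is governed by Fisher information. Indeed,
individual states can be recovered from an infinite sequence of measurements
exactly when the independent laws being mixed are pairwise orthogonal
\cite[theorem 4.1]{KYA05}. This condition turns out to be sufficient for our
problem but not necessary. The relevant quantity, $\psi$, is the information
in the most informative response pattern, however improbable that pattern is.

Our main results are in section \ref{sec:main}. Theorem \ref{th:finite} gives
matching upper and lower bounds of order $1/\psi$ for each individual $Q$.
Theorem \ref{th:infinite} treats infinite sequences trait by trait, and
corollary \ref{cor:series} gives the necessary and sufficient condition for
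the whole mixing distribution to be positive. We have not found these
statements, or the quantity $\psi$, in the literature.

Section \ref{sec:problem} states the problem, and section \ref{sec:psi}
studies $\psi$. Section \ref{sec:signed} constructs the signed mixtures that
give all our lower bounds.

Section \ref{sec:relations} contains the inequality behind all the upper
bounds. It combines a linear tilt, of the kind used in localization schemes
\cite{CE22}, with the Margulis--Russo derivative formula \cite{Rus81}. The
formula is applied to the value of an optimization problem, regarded as a
function of the set of measurements.

%=======================================================================
\section{Preliminaries}

\subsection{Notation}

We write $[m..n]$ for a segment of integers and $\Zp$ for the positive
integers. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the
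Hilbert--Schmidt norm of a matrix, or the size of a set. For a symmetric
matrix, $\rho\succeq0$ means that $\rho$ is positive semidefinite.
Expectation is $\E$, and $\Cov(Z,Z')=\E ZZ'^\top-\E Z\,\E Z'^\top$. For a
finite set $B$, the random subset $B_p$ contains each element independently
with probability $p$. The sign $\asymp$ means equality up to bounded positive
factors.

\subsection{Patterns and moments}

Measurement $X_j$, $j\in\Zp$, takes values in $[1..L_j]$, and $Y_{jl}$ is the
indicator of $X_j=l$. A {\em pattern} is a sequence $\ell$ with
$\ell_j\in[0..L_j]$ and finitely many nonzero terms. Put
$Y_\ell=\prod_{j:\ell_j\ne0}Y_{j\ell_j}$ and $M_\ell=\E Y_\ell$. If
$\ell_j=0$, then $\ell+\bsl_j$ is the pattern $\ell$ with $l$ inserted in
place $j$. The {\em moment matrix} has the entry $M_{\ell+\bsl_j}$ in row
$(j,l)$ and column $\ell$ when $\ell_j=0$. Its other entries are unknown.

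\subsection{Two facts from convexity}

{\em Radon's lemma.} Any $D+2$ points of a $D$-dimensional affine space can
be divided into two groups whose convex hulls meet.

{\em Steinitz's lemma} \cite{GS80}. In a $D$-dimensional normed space,
finitely many vectors of norm at most $1$ with zero sum can be ordered so
that all partial sums have norm at most $D$.

%=======================================================================
\section{The Problem}
\label{sec:problem}

Let $Q$ be a $K$-dimensional space of arrays $(\beta_{jl})$, spanned by those
of its elements in which every $(\beta_{jl})_l$ is a probability vector.
These elements form a convex body of dimension $d=K-1\ge1$. Take an interior
point $\beta^0$ of the body as the origin. Discard outcomes with
$\beta^0_{jl}=0$, which vanish on all of $Q$, and choose coordinates
$g\in\R^d$ in which the body contains the unit ball. Then
\begin{equation}
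\label{eq:xi}
\beta_{jl}(g)=\beta^0_{jl}\,(1+\xi_{jl}\cdot g),\qquad
|\xi_{jl}|\le1,\qquad \sum_l\beta^0_{jl}\xi_{jl}=0 .
\end{equation}

For $A\subseteq\Zp$, let $P_A$ be the set of $g$ with $\beta_{jl}(g)\ge0$ for
all $j\in A$ and all $l$, and let $P=P_{\Zp}$. The independent law $\PP_g$
has moments $p_\ell(g)=\prod_{j:\ell_j\ne0}\beta_{j\ell_j}(g)$. A {\em GoM
law on $A$} is a law of $(X_j)_{j\in A}$ obtained by mixing the $\PP_g$ with
a probability measure on $P_A$.

We call a law of $(X_j)_{j\in A}$ {\em admissible on $A$} if it satisfies:

\begin{enumerate}
\item[(A1)] Its moment matrix has a completion whose columns all belong to
the restriction of $Q$ to $A$.
\end{enumerate}

These are the first-order equations of the main system
\cite[section 7]{KAMT04}, so every GoM law is admissible. Equivalently,
whenever $M_\ell>0$ there is $g_\ell\in\R^d$ with
\begin{equation}
\label{eq:adm}
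M_{\ell+\bsl_j}=M_\ell\,\beta_{jl}(g_\ell)
\qquad\text{for all $j\in A$ with $\ell_j=0$, and all $l$.}
\end{equation}

Condition (A1) is linear in the law, so for finite $A$ the admissible laws
form a compact convex set. Admissibility is preserved if we reweight a law by
a nonnegative function of finitely many measurements and then delete those
measurements, because the new columns are linear combinations of old ones.

A finite set $S$ is {\em spanning} if the $\xi_{jl}$, $j\in S$, span $\R^d$.
We assume that every direction is measured infinitely often:

\begin{enumerate}
\item[(A2)] The complement of every finite set contains a spanning set.
\end{enumerate}

For spanning $S$ the Fisher matrix
$I_S=\sum_{j\in S}\sum_l\beta^0_{jl}\xi_{jl}\xi_{jl}^\top$ is invertible. Put
\[
G_S=I_S^{-1}\sum_{j\in S}\sum_l Y_{jl}\,\xi_{jl}.
\]
Let the law be admissible on $A\supseteq S$. By (\ref{eq:xi}) and
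(\ref{eq:adm}), $g_\ell=\E(G_S\mid Y_\ell=1)$ if $\ell$ vanishes on $S$.
Hence, if $j\in A$ and $Z$ depends on finitely many measurements of $A$
outside $S\cup\{j\}$,
\begin{equation}
\label{eq:swap}
\E\,ZY_{jl}=\E\,Z\beta_{jl}(G_S).
\end{equation}

The recursion in the main system exchanges a factor $\beta_{jl}(G)$ for the
indicator $Y_{jl}$ of an unused measurement. By linearity it exchanges
$u\cdot G$ for $u\cdot G_S$. So the value that any solution assigns to
$\E\,Y_\ell\prod_{i}(u_i\cdot G)$ is
\begin{equation}
\label{eq:formal}
\E\,Y_\ell\prod_{i}(u_i\cdot G_{S_i}),
\end{equation}
where the $S_i$ are disjoint spanning sets on which $\ell$ vanishes.

Fix disjoint spanning sets $R'$ and $R''$ with at most $d$ elements each. Put
$R=R'\cup R''$, $G'=G_{R'}$ and $G''=G_{R''}$, and let $b$ be an upper bound
for $|G'|$ and $|G''|$. For a law admissible on $A\supseteq R$ define
\[
m=\E G'=\E G'',\qquad \Sigma=\Cov(G',G'').
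\]
Then $\E Y_{jl}=\beta_{jl}(m)$, and $u^\top\Sigma u$ is the value assigned to
the variance of $u\cdot G$.

For finite $A\supseteq R$ and $T\subseteq A$ we study two quantities:
\begin{itemize}
\item $\nu(A)$, the maximum of $-u^\top\Sigma u$ over unit vectors $u$ and
laws admissible on $A$;
\item $\delta(T,A)$, the maximum over the same laws of the $L^1$ distance
from the marginal on $T$ to the set of GoM laws on $T$.
\end{itemize}

%=======================================================================
\section{Maximal observed information}
\label{sec:psi}

A {\em fractional pattern} on a finite set $A$ is a family $c$ of probability
vectors $(c_{jl})_l$, $j\in A$. It is {\em balanced} if
$\sum c_{jl}\xi_{jl}=0$. Define
\begin{equation}
\label{eq:psi}
\psi(A)=\max_{c\text{ balanced}}\ \lambda_{\min}
\Big(\sum_{j\in A}\sum_l c_{jl}\,\xi_{jl}\xi_{jl}^\top\Big).
\end{equation}
Balance says that the log-likelihood $\sum c_{jl}\log\beta_{jl}(g)$ is
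maximal at $g=0$, and the matrix in (\ref{eq:psi}) is the observed
information there. The choice $c=\beta^0$ gives the Fisher matrix. In
particular, $\psi(A)>0$ for spanning $A$.

For $\rho\succeq0$ and $w\in\R^d$ put
\[
e_j(\rho,w)=\max_l\,\big(\xi_{jl}^\top\rho\,\xi_{jl}-\xi_{jl}\cdot w\big).
\]
This function is convex. Averaging with weights $\beta^0_{jl}$ shows that it
is nonnegative. Linear programming duality gives
\begin{equation}
\label{eq:dual}
\max_{c\text{ balanced}}\ \sum_{j\in A}\sum_l c_{jl}\,\xi_{jl}^\top\rho\,\xi_{jl}
=\inf_w\sum_{j\in A}e_j(\rho,w).
\end{equation}
For a nonzero orthogonal projection $\Pi$ of $\R^d$ let
\[
\psi_\Pi(A)=\inf\Big\{\sum_{j\in A}e_j(\rho,w)\ \Big|\
\rho\succeq0,\ \tr(\Pi\rho)=1,\ w\in\R^d\Big\}.
\]
This is nondecreasing in $A$. By (\ref{eq:dual}) and the minimax theorem,
$\psi_\Pi=\psi$ when $\Pi$ is the identity.

\begin{proposition}
\label{prop:basic}
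{\normalfont (a)} For every unit vector $v$,
$e_j(vv^\top,-v)\le2\max_l\xi_{jl}\cdot v$.

{\normalfont (b)} The sums $\sum c_{jl}\xi_{jl}$, over all fractional
patterns on $A$, cover the ball of radius $\psi(A)/2$ about $0$.

{\normalfont (c)} The sum $\sum_{j\in A}e_j(\rho,w)$ is at least
$\tr(\rho I_A)$ and at least $\psi(A)|w|/2$. In particular, for spanning $A$
the infimum that gives $\psi(A)$ is attained with $|w|\le2$.
\end{proposition}

\begin{prooff}
On $[-1,1]$ we have $x^2+x\le2\max(x,0)$, and
$\max_l\xi_{jl}\cdot v\ge0$ by (\ref{eq:xi}). This gives (a). Summing over
$j$ and rescaling, $\sum_{j\in A}\max_l\xi_{jl}\cdot v\ge\psi(A)|v|/2$ for
all $v$. The left side is the support function of the compact convex set in
(b), which proves (b). Taking $v=-w$ gives the second bound in (c). The first
follows by averaging with weights $\beta^0_{jl}$.
\end{prooff}

Deleting measurements can destroy balance. The next two propositions show
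that $\psi$ nevertheless behaves well under random deletion and under
splitting. Put $\kappa=K(K+1)/2$.

\begin{proposition}
\label{prop:radon}
For every finite $B$,
$\int_0^1\E\,\psi_\Pi(B_p)\,dp\ge\psi_\Pi(B)/\kappa^2$.
\end{proposition}

\begin{prooff}
The pairs $(\rho,w)$ in the definition of $\psi_\Pi$ form a convex set in an
affine space of dimension $d(d+1)/2-1+d=\kappa-2$. Partition $B$ into sets
$B^1,\dots,B^\kappa$, and let $y_i$ be a pair that attains
$\psi_\Pi(B\setminus B^i)$ up to $\varepsilon$. Let $y$ be a common point of
the two convex hulls in Radon's lemma.

For each $s$, one of the two groups omits $y_s$. So convexity and
nonnegativity give $e_j(y)\le\sum_{i\ne s}e_j(y_i)$. Sum this over $j\in B^s$
and over $s$, and let $\varepsilon\to0$:
\[
\psi_\Pi(B)\le\sum_{i=1}^\kappa\psi_\Pi(B\setminus B^i).
\]
Now assign the elements to the parts uniformly and independently. Each
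$B\setminus B^i$ is then distributed as $B_{1-1/\kappa}$. By monotonicity,
$\E\psi_\Pi(B_p)\ge\psi_\Pi(B)/\kappa$ for all $p\ge1-1/\kappa$.
\end{prooff}

Call a finite set $B$ a {\em block} if $\psi(B)\ge1$.

\begin{proposition}
\label{prop:blocks}
There is $C_0$, depending only on $K$, such that every finite $A$ contains
$\lfloor\psi(A)/C_0\rfloor$ disjoint blocks.
\end{proposition}

\begin{prooff}
Write $\psi=\psi(A)$, and let $c^0$ attain (\ref{eq:psi}). By proposition
\ref{prop:basic}(b) there are fractional patterns $c^1,\dots,c^{2d}$ whose
sums $\sum c^a_{jl}\xi_{jl}$ are the coordinate vectors multiplied by
$\pm\psi/2$. Attach to $j\in A$ the tuple
\[
z_j=\Big(\sum_lc^0_{jl}\xi_{jl}\xi_{jl}^\top,\ \
\sum_lc^0_{jl}\xi_{jl},\ \dots,\ \sum_lc^{2d}_{jl}\xi_{jl}\Big).
\]
Let the norm of a tuple be the largest norm of a component. The $z_j$ have
norm at most $1$ and lie in a space of dimension $D\le4d^2$.

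Put $\eta=4D+1$, $C_0=2\sqrt d\,(\eta+1)$ and $n=\lfloor\psi/C_0\rfloor$, and
suppose $n\ge1$. Order $A$ by applying Steinitz's lemma to the vectors
$(z_j-\bar z)/2$, where $\bar z$ is the average of the $z_j$. Cut $A$ into
$n$ consecutive pieces with sizes within $1$ of $|A|/n$. For each piece $B$,
the sum $\sum_Bz_j$ is within $\eta$ of $\frac1n\sum_Az_j$.

Let $\rho\succeq0$ have trace $1$. Bound each $e_j$ below by an average,
first with weights $c^0$, and then with weights $c^a$ chosen opposite to the
largest coordinate of $w$. As $\psi/n\ge C_0$, this gives
\[
\sum_{j\in B}e_j(\rho,w)\ge C_0-\eta-\eta|w|,\qquad
\sum_{j\in B}e_j(\rho,w)\ge\Big(\frac{C_0}{2\sqrt d}-\eta\Big)|w|=|w|.
\]
The first bound is at least $1$ when $|w|\le1$, and the second when
$|w|\ge1$. So $B$ is a block.
\end{prooff}

%=======================================================================
\section{Signed mixtures}
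\label{sec:signed}

When the sum of the $e_j$ is finite, a negative atom can be hidden near two
positive ones.

\begin{proposition}
\label{prop:three}
Let $A\supseteq R$ be finite or infinite, let
$s=\sum_{j\in A}e_j(vv^\top,w)$ be finite, and let $u$ be a unit vector with
$u\cdot v>0$. Suppose $t>0$ satisfies
\[
t^2s\le\tfrac34,\qquad t|v|+\tfrac12t^2|w|\le1,\qquad 8t|w|\le u\cdot v,
\]
and put $g^\pm=\pm tv+\frac12t^2w$. Then
\[
\PP=\tfrac1{21}\big(25\,\PP_{g^+}+\PP_{g^-}-5\,\PP_0\big)
\]
is a probability law, admissible on $A$, and
$u^\top\Sigma u\le-t^2(u\cdot v)^2/30$.
\end{proposition}

\begin{prooff}
The points $g^\pm$ lie in the unit ball, hence in $P$. For every outcome,
\[
(1+\xi_{jl}\cdot g^+)(1+\xi_{jl}\cdot g^-)
=\big(1+\tfrac12t^2\xi_{jl}\cdot w\big)^2-t^2(\xi_{jl}\cdot v)^2
\ge1-t^2e_j(vv^\top,w).
\]
Multiplying over a pattern on $A$ gives
$p_\ell(g^+)p_\ell(g^-)\ge(1-t^2s)\,p_\ell(0)^2\ge p_\ell(0)^2/4$. Therefore
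\[
25p_\ell(g^+)+p_\ell(g^-)\ge10\sqrt{p_\ell(g^+)p_\ell(g^-)}\ge5p_\ell(0).
\]
So $\PP$ is a probability law. It is admissible by linearity.

Put $x=t\,u\cdot v$ and $y=\frac12t^2u\cdot w$, so that $|y|\le x/16$. Under
$\PP_g$ the vectors $G'$ and $G''$ are independent with mean $g$. Thus
\begin{align*}
21^2\,u^\top\Sigma u&=21\big(25(y+x)^2+(y-x)^2\big)-(24x+26y)^2\\
&=-30x^2-240xy-130y^2\le-15x^2 ,
\end{align*}
and $15/21^2>1/30$.
\end{prooff}

\begin{remark}
As a signed mixture, this law solves the entire main system of
\cite{KAMT04}. Our upper bounds use only (A1). The theorems below therefore
remain true if ``admissible'' is replaced by ``solving the main system with
the subspace $Q$.''
\end{remark}

%=======================================================================
\section{Relations between nested sets of measurements}
\label{sec:relations}

Requiring a law to extend admissibly to more measurements restricts it. This
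section measures the restriction. Put $\theta=1/(1+b)$ and
$\gamma=(\theta/\kappa)^2$. A function of laws on $A$ is applied to a law on
a larger set through its marginal.

\subsection{Adding one set}

\begin{proposition}
\label{prop:step}
Let $A\supseteq R$ and $B$ be disjoint finite sets, and let $F$ be a
continuous convex function of laws on $A$. Let $S_0\subseteq A$ be spanning,
and let $Z$ be a vector function of the measurements in $A\setminus S_0$. For
$S\subseteq B$ put
\[
N(S)=\max\big\{F+|\E Z|^2\ \big|\ \text{laws admissible on }A\cup S\big\},
\]
and let $\Gamma_S$ be $\Cov(Z,G_{S_0})$ computed for a maximizing law. Then,
for every nonzero orthogonal projection $\Pi$,
\[
N(\varnothing)-N(B)\ \ge\ \gamma\,\psi_\Pi(B)\,
\min_{S\subseteq B}|\Gamma_S\Pi|^2 .
\]
\end{proposition}

\begin{prooff}
Fix a nonempty $S$, with maximizing law $\PP$. For $j\in S$ and
$l\in[1..L_j]$, reweight $\PP$ by
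\[
1+\theta\,\frac{Y_{jl}-\beta_{jl}(m)}{\beta^0_{jl}}
\]
and delete measurement $j$. The weight has mean $1$. It is nonnegative
because $\beta_{jl}(m)/\beta^0_{jl}\le1+b$. So the resulting law $\PP^{jl}$
is admissible on $A\cup(S\setminus\{j\})$. By (\ref{eq:adm}) and
(\ref{eq:swap}), for patterns $\ell$ on $A$,
\begin{equation}
\label{eq:tilt}
M^{jl}_\ell=M_\ell\big(1+\theta\,\xi_{jl}\cdot(g_\ell-m)\big),\qquad
\E^{jl}Z=\E Z+\theta\,\Gamma_S\xi_{jl}.
\end{equation}
(If $M_\ell=0$, then $M^{jl}_\ell=0$.)

Apply (\ref{eq:dual}) with $\rho=\Gamma_S^\top\Gamma_S$. By homogeneity, it
gives a balanced $c$ on $S$ with
$\sum c_{jl}|\Gamma_S\xi_{jl}|^2\ge\psi_\Pi(S)|\Gamma_S\Pi|^2$. By
(\ref{eq:tilt}) and balance, the mixture of the $\PP^{jl}$ with weights
$c_{jl}/|S|$ has the same marginal on $A$ as $\PP$. Convexity of $F$ now
yields
\[
\sum_{j\in S}N(S\setminus\{j\})
\ge\sum_{j,l}c_{jl}\big(F(\PP^{jl})+|\E^{jl}Z|^2\big)
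\ge|S|\,N(S)+\theta^2\psi_\Pi(S)|\Gamma_S\Pi|^2 .
\]

Let $\tau=\min_S|\Gamma_S\Pi|^2$ and $\phi(p)=\E N(B_p)$. Differentiating
this polynomial and using the last inequality,
\[
-p\,\phi'(p)=\E\sum_{j\in B_p}\big(N(B_p\setminus\{j\})-N(B_p)\big)
\ge\theta^2\tau\,\E\psi_\Pi(B_p).
\]
The same lower bound holds for $-\phi'(p)$. Integrate it over $[0,1]$ and use
proposition \ref{prop:radon}.
\end{prooff}

\subsection{Adding many blocks}

Fix $\sigma\succeq0$ with trace $1$. Put $\D=\tr(\sigma\Sigma)$ and
$C_1=b^2+1/\gamma$.

\begin{proposition}
\label{prop:many}
Let $A\supseteq R$ be finite, and let $F$ be a continuous convex function
with $F\le2\max(\D,0)$ for all laws admissible on $A$. Let $B_1,\dots,B_n$ be
disjoint blocks outside $A$. Then $F\le\D+C_1/n$ for all laws admissible on
$A\cup B_1\cup\dots\cup B_n$.
\end{proposition}

\begin{prooff}
Let $N_i$ be the maximum of $F-\D$ over laws admissible on
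$A\cup B_1\cup\dots\cup B_i$. These numbers do not increase, and we may
assume $N_n>0$. The hypothesis says that $F-\D\le|\D|$. By the
Cauchy--Schwarz inequality, $|\D|\le b^2$ and $|\D|\le|\sigma^{1/2}\Sigma|$.

With $Z=\sigma^{1/2}G'$ we have, for admissible laws,
\[
F-\D=\big(F-\E\,G'^\top\sigma G''\big)+|\E Z|^2,\qquad
\Cov(Z,G'')=\sigma^{1/2}\Sigma .
\]
The function in parentheses is convex. Apply proposition \ref{prop:step} to
the addition of $B_i$, with $S_0=R''$ and $\Pi$ the identity. Every
maximizing law has $|\Gamma_S|\ge|\D|\ge N(S)\ge N_i$, so
$N_{i-1}\ge N_i+\gamma N_i^2$. Since $N_i\le b^2$,
\[
\frac1{N_i}-\frac1{N_{i-1}}\ge\frac{\gamma}{1+\gamma N_i}\ge\frac1{C_1}.
\]
Summing over $i$ gives $N_n\le C_1/n$.
\end{prooff}

Taking $F=0$ and $\sigma=uu^\top$, we obtain

\begin{corollary}
\label{cor:var}
If $A\setminus R$ contains $n$ disjoint blocks, then $\nu(A)\le C_1/n$.
\end{corollary}

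\subsection{From variances to distributions}

\begin{proposition}
\label{prop:dist}
Let $T\subseteq A\setminus R$ have $k$ elements, and let
$A\setminus(T\cup R)$ contain $5n$ disjoint blocks. Then
$\delta(T,A)\le2KC_1k^2/n$.
\end{proposition}

\begin{prooff}
We may take $k\ge2$ and number $T$ as $[1..k]$. Let $\Delta$ be the $L^1$
distance from the marginal on $T$ to the GoM laws on $T$. It is a continuous
convex function. Let $A_0$ be the union of $T$, $R$ and $n$ of the blocks,
and put $\varepsilon=C_1/n$. We first show that every law admissible on $A_0$
satisfies
\begin{equation}
\label{eq:taylor}
\Delta\le\binom k2\,(\tr\Sigma+K\varepsilon).
\end{equation}

Since $m\in P_T$, it suffices to bound the distance to $\PP_m$. Let
$Y_j=(Y_{jl})_l$ and $y_j=\E Y_j$. Telescope twice, and drop the terms with a
single random factor, whose mean is zero. The difference between the marginal
and $\PP_m$ becomes
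\[
\sum_{i<j}\E\Big[\bigotimes_{r<i}Y_r\otimes(Y_i-y_i)\otimes
\bigotimes_{i<r<j}y_r\otimes(Y_j-y_j)\otimes\bigotimes_{r>j}y_r\Big].
\]
Fix $i<j$, and let $\ell$ run over the complete patterns on $[1..i-1]$. Let
$V_\ell$ be the symmetric part of $\E\,Y_\ell(G'-m)(G''-m)^\top$. Use
(\ref{eq:swap}) to replace $Y_i$ by means of $G'$ and $Y_j$ by means of
$G''$. Do the same with $G'$ and $G''$ interchanged, and average. This gives
\[
\E\,Y_\ell(Y_{il}-y_{il})(Y_{jl'}-y_{jl'})
=\beta^0_{il}\beta^0_{jl'}\,\xi_{il}^\top V_\ell\,\xi_{jl'} .
\]
So the $L^1$ norm of the $(i,j)$ term is at most the sum over $\ell$ of the
operator norms of the $V_\ell$.

If $M_\ell>0$, let $m_\ell$ and $\Sigma_\ell$ refer to the law conditioned on
$Y_\ell=1$. Then $V_\ell/M_\ell$ is the symmetric part of
$\Sigma_\ell+(m_\ell-m)(m_\ell-m)^\top$. The conditional law is admissible on
$A_0\setminus T$, so by corollary \ref{cor:var} all eigenvalues of $V_\ell$
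are at least $-\varepsilon M_\ell$. Its operator norm is therefore at most
$\tr V_\ell+K\varepsilon M_\ell$. As $\sum_\ell\tr V_\ell=\tr\Sigma$, we
obtain (\ref{eq:taylor}).

It remains to remove $\tr\Sigma$ from (\ref{eq:taylor}), which we do by
halving its coefficient repeatedly. Let $\sigma$ be $1/d$ times the identity,
and define
\[
F_0=\frac1d\Big(\Delta\Big/\binom k2-K\varepsilon\Big),\qquad
F_{i+1}=2F_i-\frac{C_1}{n_i},\qquad n_i=\lceil n(2/3)^i\rceil .
\]
For $0\le i<n$, let $A_{i+1}$ be $A_i$ together with $n_i$ new blocks. This
uses at most $4n$ further blocks.

By (\ref{eq:taylor}), $F_0\le\D$ for laws admissible on $A_0$. If $F_i\le\D$
for laws admissible on $A_i$, then proposition \ref{prop:many}, applied to
$2F_i$, gives $F_{i+1}\le\D$ for laws admissible on $A_{i+1}$. Thus
$F_n\le b^2$ for laws admissible on $A$, and for these laws
\[
F_0\le2^{-n}b^2+\sum_{i<n}\frac{C_1}{2^{i+1}n_i}
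\le\frac{b^2}{n}+\frac{C_1}{2n}\sum_{i\ge0}\Big(\frac34\Big)^i
\le\frac{3C_1}{n}.
\]
Hence $\Delta\le\binom k2(3d+K)C_1/n\le2KC_1k^2/n$.
\end{prooff}

%=======================================================================
\section{Main theorems}
\label{sec:main}

\subsection{Finitely many measurements}

\begin{theorem}
\label{th:finite}
There is $C$, depending only on $K$ and $b$, such that for every finite
$A\supseteq R$, with $\psi=\psi(A)$:
\begin{enumerate}
\item[(a)] $\dfrac1{C(1+\psi)}\le\nu(A)\le\dfrac C{1+\psi}$;
\item[(b)] $\delta(T,A)\le\dfrac{C|T|^2}{1+\psi}$ if
$T\subseteq A\setminus R$, \ and \
$\delta(T,A)\ge\dfrac1{C(1+\psi)}$ if $R\subseteq T\subseteq A$.
\end{enumerate}
Consequently, for every fixed finite $T$ that contains two disjoint spanning
sets,
\[
\delta(T,[1..J])\ \asymp\ \nu([1..J])\ \asymp\ \frac1{\psi([1..J])}
\qquad(J\to\infty).
\]
\end{theorem}

\begin{prooff}
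Of the blocks given by proposition \ref{prop:blocks}, at most $2d$ meet $R$
and at most $|T|$ meet $T$. Corollary \ref{cor:var} and proposition
\ref{prop:dist} therefore give the upper bounds when $\psi$ exceeds a large
constant, respectively a large constant times $|T|$. For smaller $\psi$ they
follow from $\nu\le b^2$ and $\delta\le2$.

For the lower bounds, let $(\rho,w_0)$ attain $\psi$, with $|w_0|\le2$. Let
$v$ be a unit eigenvector for the largest eigenvalue of $\rho$, and let
$w=dw_0$. Then $d\rho-vv^\top\succeq0$, so
$\sum_{j\in A}e_j(vv^\top,w)\le d\psi$. Proposition \ref{prop:three} applies
with $u=v$ and $t=1/(16d\sqrt{1+\psi})$, and gives the lower bound in (a).

If $T\supseteq R$, then $u^\top\Cov(G',G'')u$ is a $3b^2$-Lipschitz function
of the law on $T$ in the $L^1$ norm. It is nonnegative on GoM laws, where it
is a true variance. So $\delta(T,A)\ge\nu(A)/(3b^2)$.

For the last statement use (b) twice, once with $R$ chosen inside $T$ and
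once, by (A2), with $R$ chosen outside $T$.
\end{prooff}

\subsection{Infinitely many measurements}

Define
\[
U=\Big\{v\in\R^d\ \Big|\ \sum_{j=1}^\infty
\max_l\big((\xi_{jl}\cdot v)^2-\xi_{jl}\cdot w\big)<\infty
\text{ for some }w\in\R^d\Big\}.
\]
This is a linear subspace: if $w$ and $w'$ serve for $v$ and $v'$, then
$t^2w$ serves for $tv$, and $2w+2w'$ serves for $v+v'$. The next theorem says
that the traits $u\cdot G$ which must be genuine random variables are exactly
those with $u\perp U$.

\begin{theorem}
\label{th:infinite}
\begin{enumerate}
\item[(a)] For every law admissible on $\Zp$ there is a bounded random vector
$H\in U^\perp$, jointly distributed with the measurements, such that every
moment (\ref{eq:formal}) with all $u_i\perp U$ equals
$\E\,Y_\ell\prod_i(u_i\cdot H)$. If $U=\{0\}$, then $H\in P$ and the
conditional law of the measurements given $H$ is $\PP_H$.
\item[(b)] If $u$ is not orthogonal to $U$, then some law admissible on $\Zp$
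has $u^\top\Sigma u<0$.
\end{enumerate}
\end{theorem}

\begin{prooff}
Part (b) is proposition \ref{prop:three} with $v\in U$, $u\cdot v>0$ and $t$
small. For (a), let $\Pi$ be the projection onto $U^\perp$. We may assume
$\Pi\ne0$.

We claim that $\psi_\Pi([n..J])\to\infty$ as $J\to\infty$, for every $n$.
Otherwise there is $s$ such that all the sets
\[
\Big\{(\rho,w)\ \Big|\ \rho\succeq0,\ \tr(\Pi\rho)=1,\
\sum_{j=n}^Je_j(\rho,w)\le s\Big\}
\]
are nonempty. They are closed and decreasing in $J$. By (A2) and proposition
\ref{prop:basic}(c), they are bounded for large $J$. So they have a common
point $(\rho,w)$. Write $\rho=\sum_av_av_a^\top$. Then
$e_j(v_av_a^\top,w)\le e_j(\rho,w)$, so every $v_a$ lies in $U$. This
contradicts $\tr(\Pi\rho)=1$.

Let $\mathcal S$ be the set of laws admissible on $\Zp$. A law belongs to
$\mathcal S$ as soon as its finite marginals are admissible, because a
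spanning set determines $g_\ell$. So $\mathcal S$ is convex and weakly
compact. Let $\mathcal S_0\subseteq\mathcal S$ consist of the laws with
\begin{equation}
\label{eq:sharp}
M_\ell\,\Pi(g_\ell-m)=0\qquad\text{for every pattern }\ell .
\end{equation}
The left side equals $\Pi\,\E\,Y_\ell(G_S-m)$ for any spanning $S$ on which
$\ell$ vanishes, so $\mathcal S_0$ is closed.

Let $f$ be a function of finitely many measurements, and let $f^*$ be the
maximum of $\E f$ over $\mathcal S$. We show that $f^*$ is attained on
$\mathcal S_0$. Take $k$ so large that $[1..k]$ contains $R$ and the
arguments of $f$. Apply proposition \ref{prop:step} with $F=\E f$ and
$A=[1..k]\cup S_0$, where $S_0$ is a spanning set beyond $k$. For $Z$ take
$1/k$ times the vector of indicators of the complete patterns on $[1..k]$.
Then $|\E Z|^2\le k^{-2}$ and
\[
N(\varnothing)-N(B)\le2\max|f|+1 .
\]
By the claim, $\psi_\Pi(B)$ can be made arbitrarily large, and hence
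$\min_S|\Gamma_S\Pi|$ arbitrarily small. The rows of $\Gamma_S\Pi$ are the
vectors $M_\ell\,\Pi(g_\ell-m)/k$ for complete patterns $\ell$, and the
corresponding vector for an incomplete pattern is a sum of rows. So some
maximizing law $\PP^{(k)}$ has $M_\ell|\Pi(g_\ell-m)|\le1/k$ for all patterns
on $[1..k]$. Since $N(S)\ge f^*$, it also has $\E f\ge f^*-k^{-2}$. Along a
subsequence of $k$ all moments of $\PP^{(k)}$ converge. The limit law lies in
$\mathcal S_0$ and has $\E f\ge f^*$.

The mixtures of laws from the compact set $\mathcal S_0$ form a compact
convex subset of $\mathcal S$. No function of finitely many measurements
separates a point of $\mathcal S$ from this subset, so it is all of
$\mathcal S$.

Represent the given law as such a mixture, and let $H$ be the value of
$\Pi m$ for the randomly chosen component. Within a component,
(\ref{eq:sharp}) says that for $u\perp U$ the mean of $u\cdot G_S$, given any
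finitely many measurements outside $S$, is $u\cdot H$. Removing the factors
of (\ref{eq:formal}) one at a time, and then averaging over components,
proves the moment identity. If $U=\{0\}$, then (\ref{eq:sharp}) and
(\ref{eq:adm}) give $M_{\ell+\bsl_j}=M_\ell\beta_{jl}(H)$ in each component.
So $H\in P$, and the component is $\PP_H$.
\end{prooff}

\begin{corollary}
\label{cor:series}
The following are equivalent.
\begin{enumerate}
\item[(a)] Every law admissible on $\Zp$ is a GoM law.
\item[(b)] Every law admissible on $\Zp$ has $u^\top\Sigma u\ge0$ for all $u$.
\item[(c)] For every $v\ne0$,
\[
\sum_{j=1}^\infty\max_l\,(\xi_{jl}\cdot v)=\infty
\qquad\text{and}\qquad
\sum_{j=1}^\infty\max_l\,(\xi_{jl}\cdot v)^2=\infty .
\]
\item[(d)] Every polynomial that is strictly positive on $P$ is a linear
combination of the products $p_\ell$ with nonnegative coefficients.
\end{enumerate}
\end{corollary}

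\begin{prooff}
Clearly (a) implies (b). By theorem \ref{th:infinite}, (b) implies $U=\{0\}$,
and $U=\{0\}$ implies (a).

Suppose $v\in U$ is nonzero, and let $w$ serve for it. If $w=0$, the second
series converges at $v$. If $w\ne0$, the first converges at $-w$. Conversely,
let $v$ be a unit vector. If the second series converges at $v$, then
$v\in U$ with $w=0$. If the first does, then $v\in U$ by proposition
\ref{prop:basic}(a). So (c) is equivalent to $U=\{0\}$.

Let $\mathcal C$ be the convex cone generated by the $p_\ell$. Every affine
function is a linear combination of the $\beta_{jl}$ with $j$ in any given
spanning set. By (A2), the $p_\ell$ therefore span all polynomials. Also
$1\pm p_\ell\in\mathcal C$, because the products with a given support sum to
$1$. Thus $1$ is an algebraic interior point of $\mathcal C$.

If a polynomial $f$ is not in $\mathcal C$, the Hahn--Banach theorem gives a
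linear functional $\Lambda$ with $\Lambda\ge0$ on $\mathcal C$,
$\Lambda(1)=1$ and $\Lambda(f)\le0$. The numbers $M_\ell=\Lambda(p_\ell)$
define a law. It is admissible, since the arrays
$(\Lambda(\beta_{jl}p_\ell))_{jl}$ lie in $Q$. Under (a), $\Lambda$ is then
integration against a probability measure on $P$, so $f$ is not strictly
positive on $P$. Hence (a) implies (d).

Finally, if $U\ne\{0\}$, the signed measure of proposition \ref{prop:three}
gives a functional that is nonnegative on $\mathcal C$. It is negative on
$(u\cdot(g-m))^2+\varepsilon$ for small $\varepsilon>0$, so (d) fails.
\end{prooff}

\begin{example}
Let all measurements be identical. Then $\psi([1..J])\asymp J$. If $P$ is the
full simplex, every exchangeable law is admissible, so we recover de
Finetti's theorem for finite alphabets and the order $1/J$ of \cite{DF80}. If
the $\beta_{jl}$ are the facet functions of a polytope, scaled to sum to $1$,
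then (d) is Handelman's theorem \cite{Han88}. That theorem allows every
factor to be repeated. Condition (c) says exactly when a sequence of
different measurements, each used once, can replace repetition.
$\blacksquare$
\end{example}

\begin{example}
Let $d=1$, and let the measurements be binary with
$\beta_{j1}(g)=\frac12j^{-r}(1+j^{-s}g)$, where $r,s\ge0$. Then
\[
\xi_{j1}=j^{-s},\qquad \xi_{j2}=-\frac{j^{-r-s}}{2-j^{-r}} .
\]
Condition (c) holds exactly when $r+s\le1$ and $2s\le1$. So neither series in
(c) can be omitted. The Fisher information diverges only in the smaller
region $r+2s\le1$.

Take $r=s=\frac12$. By Kakutani's theorem \cite{Kak48}, the laws $\PP_g$ with
$|g|<1$ are mutually absolutely continuous. Even the whole sequence of
outcomes does not reveal the state of an individual, yet every admissible law
is a GoM law.

To find the rate, write $c_j=c_{j1}$. Balance means
$\sum_{j\le J}c_j(\xi_{j1}-\xi_{j2})=-\sum_{j\le J}\xi_{j2}$. Here
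$\xi_{j1}-\xi_{j2}\asymp j^{-1/2}$, and the right side has order $\log J$.
The objective in (\ref{eq:psi}) is $\sum c_j/j+O(1)$. Setting $c_j=1$ until
balance is reached uses an initial segment of length of order $\log^2J$.
Conversely, for every balanced $c$ and $n=\lceil\log^2J\rceil$,
\[
\sum_j\frac{c_j}j\le\sum_{j\le n}\frac1j
+\frac1{\sqrt n}\sum_j\frac{c_j}{\sqrt j}\le\log n+O(1).
\]
Thus $\psi([1..J])=2\log\log J+O(1)$, and the error in theorem
\ref{th:finite} has exact order $1/\log\log J$.
$\blacksquare$
\end{example}

\begin{remark}
Theorem \ref{th:finite} is sharp in its dependence on $\psi$. We do not claim
that the dependence on $K$, $b$ or $|T|$ is optimal. For exchangeable laws on
a fixed alphabet, \cite{DF80} has $|T|$ in place of $|T|^2$.
\end{remark}

%=======================================================================
\section{Conclusion}

With finitely many measurements, including two disjoint spanning sets,
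solvability of the main system never guarantees that a mixing distribution
exists. Theorem \ref{th:finite} gives the order of the possible defect in
terms of $\psi$, which is the value of a semidefinite program built from the
supporting subspace alone.

With infinitely many measurements, theorem \ref{th:infinite} confines the
defect to the subspace $U$. Whenever $U$ is nonzero, a signed measure with
three atoms already produces a negative variance. The condition $U=\{0\}$ is
strictly weaker than the condition for recovering individual states, so the
data can force a population distribution to exist without locating any
individual in it.

%=======================================================================
\begin{thebibliography}{KAMT04}

\bibitem[BCRT23]{BCRT23} R. F. Barber, E. J. Cand\`es, A. Ramdas, and
R. J. Tibshirani. De Finetti's theorem and related results for infinite
weighted exchangeable sequences. arXiv:2304.03927.

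\bibitem[CE22]{CE22} Y. Chen and R. Eldan. Localization schemes: a framework
for proving mixing bounds for Markov chains. {\em Proc. FOCS}, 2022.

\bibitem[DF80]{DF80} P. Diaconis and D. Freedman. Finite exchangeable
sequences. {\em Ann. Probab.}, 8, 1980.

\bibitem[GS80]{GS80} V. S. Grinberg and S. V. Sevast'yanov. Value of the
Steinitz constant. {\em Funct. Anal. Appl.}, 14, 1980.

\bibitem[Han88]{Han88} D. Handelman. Representing polynomials by positive
linear functions on compact convex polyhedra. {\em Pacific J. Math.}, 132,
1988.

\bibitem[JE97]{JE97} B. W. Junker and J. L. Ellis. A characterization of
monotone unidimensional latent variable models. {\em Ann. Statist.}, 25, 1997.

\bibitem[JWX26]{JWX26} F. G. Jeronimo, P. Wu, and H. Xu. Optimal quantum de
Finetti theorems via argmax rounding. arXiv:2608.02590.

\bibitem[Kak48]{Kak48} S. Kakutani. On equivalence of infinite product
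measures. {\em Ann. of Math.}, 49, 1948.

\bibitem[KAMT04]{KAMT04} M. Kovtun, I. Akushevich, K. G. Manton, and
H. D. Tolley. Grade of membership analysis: one possible approach to
foundations. arXiv:math/0403373.

\bibitem[KYA05]{KYA05} M. Kovtun, A. Yashin, and I. Akushevich. Convergence
of estimators in LLS analysis. arXiv:math/0508297.

\bibitem[Lau88]{Lau88} S. L. Lauritzen. {\em Extremal Families and Systems of
Sufficient Statistics}. Springer, 1988.

\bibitem[Leo16]{Leo16} P. Leonetti. Finite partially exchangeable laws are
signed mixtures of product laws. arXiv:1603.08442.

\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with
global cardinality constraints using SDP hierarchies. {\em Proc. SODA}, 2012.

\bibitem[Rus81]{Rus81} L. Russo. On the critical percolation probabilities.
{\em Z. Wahrsch. Verw. Gebiete}, 56, 1981.

\bibitem[WC74]{WC74} M. A. Woodbury and J. Clive. Clinical pure types as a
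fuzzy partition. {\em J. Cybernetics}, 4, 1974.

\bibitem[ZKSP26]{ZKSP26} J. A. Zeiss, G. Ko{\ss}mann, R. Schwonnek, and
M. Pl\'avala. Finite de Finetti for convex bodies and polynomial
optimization. arXiv:2601.15184.

\end{thebibliography}

\end{document}
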